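# Beyond the root-$n$ rate: minimax estimation of separable covariances from imperfectly observed images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable covariance operators of random images are usually estimated by partial traces, with mean squared error of order $1/n$. It is shown that this rate can be beaten even when the images are non-Gaussian and separability holds only approximately. Each image may carry an arbitrary nonanticipating error of relative size $\delta$. An estimator is constructed whose risk is $o(1/n)$ whenever $\delta=o(n^{-1/2})$ and one of the other factors has infinite rank. For errors independent of the signal, $\delta=o(n^{-1/4})$ suffices. For polynomial spectra and arbitrary errors, the minimax rate is determined for any number of spatial directions, up to constants or, in tied cases, a logarithmic factor. It has three regimes, and partial traces are optimal only in the first. The upper bounds extend to dependent scans containing an epidemic change of any size.

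## 1. Introduction

In functional magnetic resonance imaging and related fields, a few hundred images are used to estimate a covariance between some $10^5$ locations. This covariance describes connectivity and supplies the basis for dimension reduction. Aston and Kirch (2012) made the problem tractable by treating the covariance as a product of one factor per spatial direction. Each factor is then estimated by integrating the empirical covariance over the other directions, an operation now called a partial trace. They pointed out that this estimator is inefficient, that separability is hard to check, and that level shifts contaminate the covariance. This leaves the question of how accurately the factors can be estimated when the model is only approximately true.

Later work falls into two groups. In function spaces, root-$n$ theory is available for partial traces [Aston, Pigoli and Tavakoli (2017)] and for a version that removes banded noise [Masak and Panaretos (2023)]. Dimension-free root-$n$ bounds are also known for sums of Kronecker products [Puchkin and Rakhuba (2024)]. Efron (2009) and McCormack and Hoff (2023) showed that partial traces lose efficiency when the eigenvalues are dispersed, as they must be for functional data.

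For finite Gaussian arrays, the maximum likelihood estimator [Dutilleul (1999)] has error bounds that improve with the dimensions of the other directions and need no condition on the eigenvalues [Franks et al. (2026), He and Cheng (2026)]. These bounds assume that the model is exact. The estimator whitens every component, however small its variance, and in an image the small components are dominated by noise and discretization error.

This paper determines how much of that gain survives such errors. For example, for surfaces at least as rough as the Brownian sheet, the minimax risk is of order $\delta^2+\delta/\sqrt n$, whereas partial traces achieve $\delta^2+1/n$.

The argument has three parts. First, in Section 2, the leading components in the other directions are suppressed before the partial trace is taken. The components that remain act as many nearly uncorrelated replicates.

Second, in Section 3, the required weights are learned by alternating between directions and doubling the number of replicates each time. They are then cleaned of the distortions that errors can cause. The doubling is related to Dutilleul's iteration and to the recursive preconditioning of Kamath et al. (2019). A different regularization of Dutilleul's iteration was studied numerically in the preprint version of Franks et al. (2026).

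Third, in Section 4, matching lower bounds are given. Franks et al. (2026) observed that an unknown nuisance factor can reduce the effective sample size of a finite array. Here, an error that removes a small block of coefficients is shown to have a similar effect in infinite dimensions. The error model is close to the Wasserstein perturbations of Chao and Dobriban (2023).

Section 5 treats dependent scans with level shifts. All proofs are in the supplementary material at the end.

## 2. Separable covariance structures with errors

### 2.1. Model

Let $k\ge2$, $H_l=L^2(\mathcal U_l)$ and $H=H_1\otimes\cdots\otimes H_k$. A subscript $-l$ denotes the tensor product over all directions except $l$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\|\cdot\|$ for the Hilbert space or operator norm. The observations are
$$X_t=\sigma(Y_t+\varepsilon_t),\qquad t=1,\dots,n,\tag{2.1}$$
with $\sigma>0$ unknown. We assume the following.

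**(A1)** Each $Y_t$ has the law of $(A_1\otimes\cdots\otimes A_k)\xi$, where $A_l:\ell^2\to H_l$ and $\|A_l\|_2=1$. The entries of the array $\xi$ are independent, have mean zero and variance one, and satisfy $\mathrm Ee^{x\xi_{\mathbf i}}\le e^{\nu^2x^2/2}$ for all real $x$, where $\nu\ge1$.

**(A2)** The pairs $(Y_t,\varepsilon_t)$ are adapted to a filtration $(\mathcal F_t)$, $Y_t$ is independent of $\mathcal F_{t-1}$, and
$$\mathrm E\{\exp(\|\varepsilon_t\|^2/\delta^2)\mid\mathcal F_{t-1}\}\le2 .$$

The covariance of $Y_t$ is $C_1\otimes\cdots\otimes C_k$, with $C_l=A_lA_l^*$ of trace one. Our target is $C_1$, and the other factors are handled by relabeling.

Assumption (A1) includes every centered Gaussian image with separable covariance. Some condition beyond second moments is necessary. For the product images $U(u_1)V(u_2)$ considered by Aston and Kirch (2012), the data carry no more information about $C_1$ than $n$ copies of $U$.

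Under (A2), the error may depend in any way on the current and earlier images. This covers discretization, presmoothing and departures from separability. We refer to this model as the case $s=1$. The case $s=2$ adds the following assumption.

**(A3)** The sequence $(\varepsilon_t)$ is independent of $(Y_t)$.

It covers measurement noise of unknown covariance, additive nonseparable components and deterministic drifts.

The results are expressed through the fraction of variance left unexplained by $m-1$ principal components,
$$T_l(m)=\sum_{i\ge m}\lambda_i(C_l),\qquad T_l(1)=1,$$
where the eigenvalues are in decreasing order.

### 2.2. Weighted partial traces

A *weight* is an operator $P$ with $0\preceq P\preceq I$. For a weight on $H_l$ put
$$R(P)=A_l^*PA_l,\qquad\rho(P)=\operatorname{tr}R(P)=\operatorname{tr}(C_lP),$$
and use the same notation on $H_{-l}$. A weight on $H_j$, $j\ne l$, is extended to $H_{-l}$ by identities.

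Let $X_t^{[l]}:H_{-l}\to H_l$ be the operator with kernel $X_t$. For a batch $\mathcal B$ of consecutive observations, a weight $P$ on $H_{-l}$ and a weight $Q$ on $H_l$, define
$$S_l(P,Q)=\frac W{\operatorname{tr}W},\qquad W=\sum_{t\in\mathcal B}Q^{1/2}X_t^{[l]}PX_t^{[l]*}Q^{1/2}.\tag{2.2}$$
If $W=0$, any fixed positive operator of trace one is used. The normalized partial trace is $S_1(I,I)$.

Lemma S.4 shows that the risk of $S_1(P,I)$ is controlled by
$$\psi_s(P)=\frac{\|R(P)\|_2^2}{n\rho(P)^2}+\Bigl(\frac{\delta^2}{\rho(P)}\Bigr)^s.\tag{2.3}$$
A good weight therefore spreads the spectrum of $R(P)$ over many components while retaining enough variance to dominate the errors.

## 3. Estimation of the weights

For a positive trace class operator $S$ let $\mathrm{df}_S(\kappa)=\operatorname{tr}\{S(S+\kappa)^{-1}\}$. Put $F_1(S)=I$, and for $m\ge2$ let
$$F_m(S)=\kappa(S+\kappa)^{-1},\qquad\text{where }\mathrm{df}_S(\kappa)=m-1.\tag{3.1}$$
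If $S$ has rank below $m$, take $\kappa=0$ and let $F_m(S)$ be the projection onto the kernel of $S$. This weight is a soft way of discarding $m-1$ principal components.

Let $L=\lfloor\log_2\delta^{-2}\rfloor$. Divide the sample into five consecutive blocks of length $n_1=2\lfloor n/10\rfloor$, and the first block into $L$ batches of length $\lfloor n_1/L\rfloor$. Step $i$ in Table 1 uses block $i$. Sums over $r$ run through $r=1,2,4,\dots,d$.

**Table 1.** *Steps to compute $\widehat C_1$*

1. For all $l\ne j$ set $P_{l,j,1}=I$. For $d=1,2,4,\dots,2^{L-1}$, each time with a new batch, set
$$P_{l,j,2d}=F_{2d}\bigl(S_l(P_{j,l,d},I)\bigr).$$
2. For all $l\ge2$, $j\ne l$ and powers of two $d\le m\le2^L$, compute $Q=F_m(S_l(P_{j,l,d},I))$.
3. For each such $Q$ compute
$$V=\Bigl\{I+m\sum_r r^{-1}S_l(P_{j,l,d/r},Q)\Bigr\}^{-1}.$$
The candidates for direction $l$ are $I$ and all the weights $Q^{1/2}VQ^{1/2}$.
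4. For every product $P=P_2\otimes\cdots\otimes P_k$ of candidates, let $\widehat\rho(P)$ be the average of $\|X_t^{[1]}P^{1/2}\|_2^2$. Let $\widehat u(P)$ be the average of $\|X_t^{[1]}PX_{t+1}^{[1]*}\|_2$ over disjoint pairs. Choose $\widehat P$ to minimize
$$\widehat\psi_s(P)=\frac{\widehat u(P)^2}{n\widehat\rho(P)^2}+\Bigl(\frac{\delta^2\widehat\rho(I)}{\widehat\rho(P)}\Bigr)^s,$$
which is taken to be infinite if $\widehat\rho(P)=0$.
5. Return $\widehat C_1=S_1(\widehat P,I)$.

The only inputs are $\delta$ and $s$. On a grid, the procedure needs a number of passes through the data that is polynomial in $L$. Only matrices belonging to a single direction are decomposed.

## 4. Some statistical properties of the estimator

Throughout this section,
$$0<\delta\le1/6,\qquad n\ge K_0\log^2(1/\delta).\tag{4.1}$$
The constant $K_0$, and the small constant $c_0$ below, depend only on $k$ and $\nu$. Smaller errors, including none, are covered by increasing $\delta$ until (4.1) holds.

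### 4.1. A bound for every covariance

Call a power of two $m\le\delta^{-2}$ *admissible for direction $l$* if $m=1$, or if there are $j\ne l$ and a power of two $d\le m$ such that
$$m\le c_0nd,\qquad\frac{\delta^2}{T_l(m)}\Bigl(\sqrt m+\sum_r\frac r{T_j(d/r)}\Bigr)\le c_0.\tag{4.2}$$

**Theorem 4.1.** *Assume (A1) and (A2), and also (A3) if $s=2$. For all admissible $m_2,\dots,m_k$,*
$$\mathrm E\|\widehat C_1-C_1\|_2^2\le K\Bigl\{\frac1{n\,m_2\cdots m_k}+\Bigl(\frac{\delta^2}{T_2(m_2)\cdots T_k(m_k)}\Bigr)^s\Bigr\},\tag{4.3}$$
*where $K$ depends only on $k$ and $\nu$.*

No smoothness, eigenvalue gap or bound on a condition number is required. The estimator does not know the functions $T_l$.

**Corollary 4.1.** *Fix the covariance and suppose that one of $C_2,\dots,C_k$ has infinite rank. If the error level $\delta_n$ satisfies $n\delta_n^{2s}\to0$, then the estimator with $\delta=\max(\delta_n,1/n)$ has risk $o(1/n)$.*

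Since $\|\bigotimes\widehat C_l-\bigotimes C_l\|_2\le\sum_l\|\widehat C_l-C_l\|_2$, bounds for all factors give a bound for the full normalized covariance. By standard perturbation theory, they also apply to eigenfunctions belonging to simple eigenvalues.

### 4.2. Minimax rates under arbitrary errors

Fix $0<\gamma\le1/2$ and $a_1,\dots,a_k>0$, and consider all factors with
$$T_l(m)\ge\gamma m^{-a_l},\qquad m\ge1.\tag{4.4}$$
Eigenvalues of order $i^{-a_l-1}$ are the typical case, so Brownian motion corresponds to $a_l=1$. The eigenfunctions are unrestricted. Let
$$\mathcal M_s=\inf_{\widetilde C}\ \sup\ \mathrm E\|\widetilde C-C_1\|_2^2,$$
where the supremum is over all laws in case $s$ satisfying (4.4).

Order the nuisance directions so that $a_2\le\cdots\le a_k$, and set $a_3=\infty$ if $k=2$. Put $\beta=\min(a_1,a_3)$ and
$$m^\circ=(n\delta^2)^{-1/(a_2+1)},\qquad m^*=(n^\beta/\delta^2)^{1/(a_2+\beta)}.$$
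Here $m^\circ$ is the number of components of $C_2$ that would be worth using if $C_2$ were known, while $m^*$ limits how many can be learned. Define
$$\varphi(n,\delta)=\begin{cases}\delta^2,&m^\circ\le1,\\[4pt]\dfrac1{nm^\circ},&1<m^\circ\le m^*,\\[10pt]\dfrac1{nm^*}\Bigl(\dfrac{m^*}{m^\circ}\Bigr)^{(a_2+1)/(a_3+1)},&m^*<m^\circ.\end{cases}\tag{4.5}$$
In the next two theorems, constants depend only on $k,\nu,\gamma$ and the exponents. Let $\Lambda=1$ if $k=2$ or if the exponents are distinct. Otherwise let $\Lambda$ be a sufficiently large fixed power of $\log(1/\delta)$.

**Theorem 4.2.** *Under (4.1),*
$$c\,\varphi(n,\delta)/\Lambda\le\mathcal M_1\le K\varphi(n,\delta).$$
*The upper bound is attained by $\widehat C_1$, simultaneously for all exponents. The lower bound already holds for independent, identically distributed Gaussian observations.*

**Remark 4.1.** The ordinary partial trace has risk at most $K(n^{-1}+\delta^{2s})$. For error-free Gaussian images it has a nondegenerate root-$n$ limit, by the central limit theorem. It is therefore rate optimal exactly when $n\delta^{2s}$ stays bounded away from zero. In contrast, for error-free images satisfying (A1) and (4.4), the smallest $\delta$ allowed by (4.1) gives $\widehat C_1$ a risk of at most $Ke^{-c\sqrt n}$.

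**Remark 4.2.** If $C_2$ were known, the weight $F_m(C_2)$ with $m\asymp m^\circ$ would give risk of order $1/(nm^\circ)$ for all $m^\circ>1$. The third line of (4.5) thus measures the cost of not knowing it. That line applies exactly when $\beta>1$ and $m^\circ>n^{(\beta+1)/(\beta-1)}$. For surfaces, the rate with known $C_2$ is attainable throughout (4.1) if and only if $a_1\le1$, which is the roughness of Brownian motion. For volumes with $a_2=a_3$, the second and third lines coincide.

### 4.3. Errors independent of the signal

**Theorem 4.3.** *Let $\varphi'(n,\delta)=\delta^4+n^{-1}(n\delta^4)^{1/(2a_2+1)}$. Under (4.1),*
$$\mathcal M_2\ge c\,\varphi'(n,\delta)/\Lambda .$$
*If $\delta^2\ge n^{-a_2-1}$, or if $k\ge3$ and $a_2=a_3$, then the risk of $\widehat C_1$ is at most $K\varphi'(n,\delta)$ uniformly over the class.*

With independent noise, the improvement therefore starts once the share of variance outside the separable model falls below order $n^{-1/2}$.

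## 5. Dependent scans and epidemic changes

Consider the epidemic model of Aston and Kirch (2012), with errors added:
$$X_t=\mu+\Delta1_{\{\vartheta_1n<t\le\vartheta_2n\}}+\sigma(Y_t+\varepsilon_t).\tag{5.1}$$
Suppose that $Y_t=g(\eta_t,\eta_{t-1},\dots)$ for independent, identically distributed $\eta_t$, and that the marginal law of $Y_t$ satisfies (A1). Let $\varepsilon_t$ be a function of $(\eta_u)_{u\le t}$ with $\|\varepsilon_t\|\le\delta/4$. No separability between space and time is assumed.

Following Hörmann and Kokoszka (2010), obtain $Y_t^{(q)}$ by replacing $\eta_u$, $u\le t-q$, with independent copies, drawn afresh for each $t$.

**Corollary 5.1.** *Let $q\geq1$ satisfy $\mathrm E\|Y_t-Y_t^{(q)}\|^2\le\delta^4/n$, and suppose that (4.1) holds for $n'=\lfloor n/(10q)\rfloor$. There is an estimator, depending only on $q$ and $\delta$, that satisfies the conclusion of Theorem 4.1 with $s=1$ and $n'$ in place of $n$. The bound is uniform in $\mu,\Delta,\vartheta_1$ and $\vartheta_2$.*

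Under geometrically decaying dependence, $q=O(\log(n/\delta))$. The rate (4.5) is then attained up to a logarithmic factor, whether or not a change is present.

## 6. Conclusions

The root-$n$ rate is the correct one for a separable covariance only when the errors are of a critical size. Below that size, each image supplies a growing number of effective replicates. They come from the low-variance components that dimension reduction discards. Slow eigenvalue decay, which Aston and Kirch (2012) found helpful for detecting changes, also improves covariance estimation.

Some questions remain open. The logarithmic factor for tied exponents has not been determined. For independent noise outside the range of Theorem 4.3, the upper and lower bounds need not match. The error level is an input, and adaptation to it has not been studied. Finally, the constants are conservative and the procedure has not been evaluated on data.

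## Supplementary material: proofs

### S.1. Auxiliary facts

The estimator is scale invariant, so we take $\sigma=1$. The constants $c,K$ may change from line to line. Weights computed before a batch are held fixed by conditioning. We repeatedly use the fact that $R(P)$ and $P^{1/2}C_lP^{1/2}$ have the same nonzero eigenvalues, together with the following.

**(a)** A weight on $H_l$ with $\operatorname{tr}(I-P)\le m-1$ has $\rho(P)\ge T_l(m)$. This is Ky Fan's maximum principle.

**(b)** If $R\preceq xI+N$ with $N\succeq0$, then $\operatorname{tr}(R-x)_+\le\operatorname{tr}N$. To see this, take the trace over the eigenvectors of $R$ with eigenvalue above $x$.

**(c)** For a bounded linear map $\Phi$, the variable $\|\Phi Y_t\|^2$ is a sum of squares of sub-Gaussian linear forms. Its subexponential norm is therefore at most $K$ times its mean. By Bernstein's inequality, its average over $b$ observations is within a factor two of its mean, except with probability $2e^{-cb}$. By (A2) and Markov's inequality, the average of $\|\varepsilon_t\|^2$ is at most $2\delta^2$, except with probability $2^be^{-2b}\le e^{-b}$.

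**(d)** Let $Z$ have independent entries as in (A1), and let $B,G$ be fixed matrices. With probability at least $1-3e^{-u^2}$,
$$\sup_{\|x\|\le1}\bigl|\,\|BZGx\|-\|B\|_2\|Gx\|\,\bigr|\le K\|B\|\,(\|G\|_2+u\|G\|).$$
This is Theorem 1.1 of Jeong et al. (2022), applied to an ellipsoid. It extends to Hilbert–Schmidt $B,G$ by truncation, since the truncated products converge to $BZG$ in mean square.

Put $\Gamma=2^{17}$. Call a weight $P$ on $H_l$ *$m$-flat* if
$$\rho(P)\ge T_l(m),\qquad\operatorname{tr}\{R(P)-\Gamma\rho(P)/m\}_+\le\rho(P)/2 .$$
The identity is $1$-flat. Flatness allows half the trace to lie in a few large eigenvalues. This freedom lets the property survive errors, and Step 3 then controls those eigenvalues.

### S.2. Construction of the weights

**Lemma S.1.** *There is $c_1=c_1(\nu)>0$ such that the following holds. Let $P$ be a $d$-flat weight on $H_j$ and $Q$ a weight on $H_l$, $l\ne j$. Put*
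$$D=\frac{Q^{1/2}C_lQ^{1/2}}{\rho(Q)},\qquad f=\frac{\delta^2}{\rho(P)\rho(Q)} .$$
*Let $S=S_l(P,Q)$ be computed from a batch of size $b$. Suppose that $f\le1/32$. Fix a bounded $G\succeq0$ and $\kappa>0$ with $\mathrm{df}_D(\kappa)\le c_1bd$. Then, except with probability $Ke^{-cb}$,*
$$D\preceq36S+\kappa I+N\quad\text{for some }N\succeq0\text{ with }\operatorname{tr}N\le24f,\tag{S.1}$$
$$\operatorname{tr}(GS)\le20\operatorname{tr}(GD)+20f\|G\|.\tag{S.2}$$

*Proof.* Let $W_X$ be the sum in (2.2) divided by $b\rho(P)\rho(Q)$, and define $W_Y,W_\varepsilon$ in the same way. Then $\mathrm EW_Y=D$. By (c), we may assume that
$$\tfrac12\le\operatorname{tr}W_Y\le2,\qquad\operatorname{tr}W_\varepsilon\le2f,\qquad\operatorname{tr}(GW_Y)\le2\operatorname{tr}(GD).$$
The triangle inequality for the square roots of the traces gives $1/5\le\operatorname{tr}W_X\le3$. Hence
$$S\preceq5W_X\preceq10W_Y+10W_\varepsilon,\qquad W_Y\preceq2W_X+2W_\varepsilon\preceq6S+2W_\varepsilon.\tag{S.3}$$
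The first chain proves (S.2).

Next, $A_{-l}^*PA_{-l}$ dominates
$$R'=\min\{R(P),\Gamma\rho(P)/d\}\otimes\bigotimes_{i\ne j,l}A_i^*A_i ,$$
where the minimum acts on eigenvalues. Flatness gives $\operatorname{tr}R'\ge\rho(P)/2$ and $\|R'\|\le\Gamma\rho(P)/d$.

Write $Y_t^{[l]}=A_lZ_tA_{-l}^*$ and stack the $Z_t^*$ into one matrix $Z$. Apply (d) with the operators
$$B=\frac{I_b\otimes R'^{1/2}}{\sqrt{b\rho(P)}},\qquad G'=\frac{A_l^*Q^{1/2}(D+\kappa)^{-1/2}}{\sqrt{\rho(Q)}} .$$
They satisfy $\|B\|_2^2\ge1/2$, $\|B\|^2\le\Gamma/(bd)$, $\|G'\|\le1$ and $\|G'\|_2^2=\mathrm{df}_D(\kappa)$. With $u^2=c_1b$ and $c_1$ small enough, we obtain for all $x$
$$\langle x,W_Yx\rangle^{1/2}\ge2^{-1/2}\|D^{1/2}x\|-\tfrac14\|(D+\kappa)^{1/2}x\| .$$
Thus $D/2\preceq2W_Y+(D+\kappa)/8$, which implies $D\preceq6W_Y+\kappa I$. The second chain in (S.3) now gives (S.1) with $N=12W_\varepsilon$. $\square$

The next lemma reproduces flatness with the same constant $\Gamma$, so nothing is lost over repeated steps.

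**Lemma S.2.** *Let $P$ be $d$-flat on $H_j$. Suppose that $2\le m\le c_1bd/2$ and $\delta^2\le T_j(d)T_l(m)/48$. Then $P'=F_m(S_l(P,I))$ is $m$-flat, except with probability $Ke^{-cb}$.*

*Proof.* Write $C=C_l$, $S=S_l(P,I)$ and $\rho'=\rho(P')$, and let $\widehat\kappa$ be the parameter in (3.1). By (a), $\rho'\ge T_l(m)$. Also $f\le T_l(m)/48$.

Take $\kappa=T_l(m)/m$, so that $\mathrm{df}_C(\kappa)\le2m$. Since $P'^{1/2}SP'^{1/2}\preceq\widehat\kappa I$, (S.1) and (b) give
$$\operatorname{tr}\{R(P')-36\widehat\kappa-\kappa\}_+\le24f\le\rho'/2.\tag{S.4}$$

It remains to bound $\widehat\kappa$, which we may assume positive. Let $h=(m-1)/41$. As $C$ has rank at least $m$, there is a deterministic $x>0$ with $\mathrm{df}_C(x)=h$. Applying (a) to $x(C+x)^{-1}$ gives $hx\ge T_l(m)\ge f$. Hence (S.2), with $G=(C+x)^{-1}$, yields $\operatorname{tr}(GS)\le40h$. Consequently
$$\mathrm{df}_S(x)\le\mathrm{df}_{S+C}(x)\le h+\operatorname{tr}(GS)\le m-1,$$
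and so $\widehat\kappa\le x$.

Using the Cauchy–Schwarz inequality, $GCG\preceq G$ and $x\operatorname{tr}(GCG)\le h$, we get
$$h^2=\{\operatorname{tr}(CG)\}^2\le\operatorname{tr}\{C(S+x)^{-1}\}\operatorname{tr}\{(S+x)GCG\}\le41h\operatorname{tr}\{C(S+x)^{-1}\}.$$
Therefore
$$\rho'/\widehat\kappa=\operatorname{tr}\{C(S+\widehat\kappa)^{-1}\}\ge h/41\ge m/(2\cdot41^2).$$
It follows that $36\widehat\kappa+\kappa\le(72\cdot41^2+1)\rho'/m\le\Gamma\rho'/m$, and (S.4) completes the proof. $\square$

**Lemma S.3.** *Let $m$ be admissible for direction $l\geq2$. Except with probability $K\delta^4$, some candidate $P_l$ satisfies*
$$\rho(P_l)\ge cT_l(m),\qquad\|R(P_l)\|_2^2\le K\rho(P_l)^2/m .$$

*Proof.* For $m=1$ take the identity. Otherwise let $j,d$ be as in (4.2), with $c_0\le\min(1/48,c_1/20)$. The term $r=1$ gives
$$\delta^2\le c_0T_j(d)T_l(m)\le c_0T_j(d)T_l(d).$$
By induction and Lemma S.2, $P_{j,l,d'}$ and $P_{l,j,d'}$ are $d'$-flat for all powers of two $d'\le d$. One more application shows that the weight $Q$ of Step 2 is $m$-flat.

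Let $D$ be as in Lemma S.1, and put $D^*=V^{1/2}DV^{1/2}$ and $P_l=Q^{1/2}VQ^{1/2}$. Then $R(P_l)$ and $\rho(Q)D^*$ have the same nonzero eigenvalues. It suffices to prove that $\operatorname{tr}D^*\ge c$ and $\|D^*\|_2^2\le K/m$.

Flatness of $Q$ shows that $D'=\min(D,\Gamma/m)$ has trace at least $1/2$. Since $\operatorname{tr}(V^{-1}-I)\le2m$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}D^*\ge\operatorname{tr}(D'V)\ge\frac{(\operatorname{tr}D')^2}{\operatorname{tr}(D'V^{-1})}\ge\frac1{4(1+2\Gamma)} .$$

For the second bound, apply (S.1) to $S^{(r)}=S_l(P_{j,l,d/r},Q)$ with $\kappa=r/m$. This is allowed because $\mathrm{df}_D(r/m)\le m/r\le c_1n_1d/r$. The definition of $V$ gives $V^{1/2}S^{(r)}V^{1/2}\preceq(r/m)I$. By (b), the decreasing function $g(x)=\operatorname{tr}(D^*-x)_+$ therefore satisfies
$$g(37r/m)\le24f_r,\qquad f_r=\frac{\delta^2}{T_l(m)T_j(d/r)} .$$
We also have $g(0)\le1$ and $2\int_x^\infty g=\|(D^*-x)_+\|_2^2\le g(x)^2$. Splitting the integral at the points $37r/m$ gives
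$$\|D^*\|_2^2=2\int_0^\infty g(x)\,dx\le\frac Km\Bigl(1+\sum_rrf_r\Bigr)+Kf_d^2 .$$
By (4.2), $\sum_r rf_r\le c_0$ and $f_d\le c_0/\sqrt m$, so the right side is at most $K/m$.

We used $O(L)$ events, each failing with probability at most $Ke^{-cn/L}$. By (4.1), their total probability is at most $K\delta^4$ if $K_0$ is large enough. $\square$

### S.3. Proofs of Theorem 4.1 and Corollary 4.1

In the next two lemmas, $P$ is a fixed weight on $H_{-1}$. We write $R=R(P)$, $\rho=\rho(P)$ and $f=\delta^2/\rho$, and omit the superscript $[1]$.

**Lemma S.4.** *For a batch of size $n_1$,*
$$\mathrm E\|S_1(P,I)-C_1\|_2^2\le K\min\{1,\psi_s(P)\}+Ke^{-cn}.$$

*Proof.* The loss is at most $2$, so we may assume $f\le1$. Define $W_X,W_Y,W_\varepsilon$ as before, with $Q=I$. Then
$$\|S_1(P,I)-C_1\|_2\le|\operatorname{tr}W_X-1|+\|W_X-C_1\|_2 .$$

In an orthonormal basis $(e_i)$, the $(i,i')$ entry of $Y_tPY_t^*$ is a quadratic form in $\xi$ with matrix $(A_1^*e_i)(A_1^*e_{i'})^T\otimes R$. The trace is the quadratic form with matrix $A_1^*A_1\otimes R$. Under (A1), the variance of a quadratic form is at most $K$ times the squared Hilbert–Schmidt norm of its matrix. Hence
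$$\mathrm E\|W_Y-C_1\|_2^2+\mathrm E(\operatorname{tr}W_Y-1)^2\le K\|R\|_2^2/(n\rho^2).$$

Next, $W_X-W_Y=\Xi+\Xi^*+W_\varepsilon$, where $\Xi=(n_1\rho)^{-1}\sum_tY_tP\varepsilon_t^*$. By (c), except with probability $Ke^{-cn}$, the trace norms of $W_\varepsilon$ and $\Xi$ are at most $2f$ and $2\sqrt f$. This proves the case $s=1$.

Under (A3), condition on all errors. The summands of $\Xi$ are then independent and centered. Since $\|PC_{-1}P\|\le\|R\|_2$, every fixed $e\in H$ satisfies
$$\mathrm E\|Y_tPe^*\|_2^2\le\|R\|_2\|e\|^2,\qquad\mathrm E\{\operatorname{tr}(Y_tPe^*)\}^2\le\|R\|_2\|e\|^2.\tag{S.5}$$
Thus $\mathrm E\|\Xi\|_2^2+\mathrm E(\operatorname{tr}\Xi)^2\le K\|R\|_2\delta^2/(n\rho^2)\le K\psi_2(P)$. This proves the case $s=2$. $\square$

**Lemma S.5.** *Except with probability $Ke^{-cn}$, $\min\{1,\widehat\psi_s(P)\}\asymp\min\{1,\psi_s(P)\}$.*

*Proof.* Work on the events in (c). As $\delta^2\le1/32$, we have $\widehat\rho(I)\asymp1$. If $f>1/32$, then $\widehat\rho(P)\le K\delta^2$ and both sides are bounded below. Suppose therefore that $f\le1/32$, so that $\widehat\rho(P)\asymp\rho$.

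Let $U=\|Y_1PY_2^*\|_2$. Then $\mathrm EU^2=\|R\|_2^2$. Each entry of $Y_1PY_2^*$ is a bilinear form in two independent sub-Gaussian arrays. Conditioning on one array at a time bounds its $L^p$ norm by $Kp$ times its $L^2$ norm. The triangle inequality in $L^{p/2}$ then gives $\|U\|_{L^p}\le Kp\|R\|_2$ for $p\geq2$. In particular,
$$\mathrm EU\ge(\mathrm EU^2)^{3/2}(\mathrm EU^4)^{-1/2}\ge c\|R\|_2 .$$
By Bernstein's inequality, the version $u_Y$ of $\widehat u(P)$ computed without errors satisfies $u_Y\asymp\|R\|_2$, except with probability $2e^{-cn}$.

The Cauchy–Schwarz inequality gives $|\widehat u(P)-u_Y|\le K\delta\sqrt\rho$. The square of this bound, divided by $n\rho^2$, is at most $Kf$. This proves the case $s=1$.

Under (A3), condition on the errors. By (S.5) and (c), the variables $\|Y_tP\varepsilon_{t+1}^*\|_2^2/(\|R\|_2\|\varepsilon_{t+1}\|^2)$, with $0/0=0$, have bounded subexponential norms. They are independent over pairs, so their average is at most $K$, except with probability $2e^{-cn}$. The same holds with $t$ and $t+1$ exchanged. Hence
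$$|\widehat u(P)-u_Y|\le K(\delta\|R\|_2^{1/2}+\delta^2).$$
This gives $\widehat u(P)+\delta^2\asymp\|R\|_2+\delta^2$, which proves the case $s=2$. $\square$

*Proof of Theorem 4.1.* Both $\rho$ and $\|R\|_2$ are multiplicative over tensor products. By Lemma S.3, some product of candidates has $\psi_s$ bounded by the right side of (4.3), except with probability $K\delta^4$.

There are at most $KL^{2k}$ products. By (4.1), Lemma S.5 holds for all of them, except with probability $K\delta^4$. On these events, $\min\{1,\psi_s(\widehat P)\}$ satisfies the same bound with a larger constant. Apply Lemma S.4 to the last block. The exceptional events contribute $O(\delta^4)$, which is absorbed by the second term of (4.3). $\square$

*Proof of Corollary 4.1.* Suppose that $C_2$ has infinite rank. Every fixed power of two $m$ is eventually admissible for direction 2, with $d=1$. Theorem 4.1 gives $\limsup n\,\mathrm E\|\widehat C_1-C_1\|_2^2\le K/m$, and $m$ is arbitrary. $\square$

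### S.4. Upper bounds in Theorems 4.2 and 4.3

From now on, constants may also depend on $\gamma$ and the exponents.

**Lemma S.6.** *Assume (4.4). Suppose that $x\ge1$ and, for some $j\ne l$,*
$$\delta^2x^{a_l}\max\{x,(x/n)^{a_j}\}\le1.\tag{S.6}$$
*Then some $m\in[cx,x]$ is admissible for direction $l$.*

*Proof.* Let $m$ be the largest power of two not exceeding $\max(1,c'x)$, where $c'<1$. We may assume $m>1$, so $m\le c'x\le\delta^{-2}$. Let $d$ be the smallest power of two with $m\le c_0nd$. For $K_0$ large, $d\le m$. Moreover, either $d=1$ or $d\le Km/n$.

The sum in (4.2) is at most $K(d^{a_j}+d\log2d)$. Since $\log 2d\le Kn$, the whole bracket is at most $K\{m+(m/n)^{a_j}\}$. By (S.6), the left side of the second condition in (4.2) is at most $K(c')^{a_l}$. Choose $c'$ small enough. $\square$

*Upper bound in Theorem 4.2.* If $m^\circ\le1$, take all $m_l=1$. Otherwise put
$$x_2=\min(m^\circ,m^*),\qquad x_3=(m^\circ/x_2)^{(a_2+1)/(a_3+1)},$$
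with every factor involving $x_3$ read as $1$ if $k=2$. Then
$$\varphi=\frac1{nx_2x_3},\qquad n\delta^2x_2^{a_2+1}x_3^{a_3+1}\le1.\tag{S.7}$$
Condition (S.6) holds for $x_2$ if $j\neq2$ is a direction with $a_j=\beta$.

If $x_3>1$, then $x_2=m^*$ and
$$x_3^{a_3+1}=\frac{(x_2/n)^\beta}{nx_2}\le x_2^{a_3}.$$
Thus $x_3\le x_2$, and (S.7) shows that (S.6) holds for $x_3$ with $l=3$ and $j=2$.

Take $m_2\asymp x_2$ and $m_3\asymp x_3$ from Lemma S.6, and all other $m_l=1$. By (S.7), both terms in (4.3) are at most $K\varphi$. $\square$

*Upper bound in Theorem 4.3.* If $n\delta^4\ge1$, take all $m_l=1$. Otherwise let $x=(n\delta^4)^{-1/(2a_2+1)}$, so that $\delta^2x^{a_2}=(nx)^{-1/2}$.

If $\delta^2\ge n^{-a_2-1}$, then $x\le n$ and (S.6) holds for $x$ in direction 2. If $a_2=a_3$, it holds for $\sqrt x$ in directions 2 and 3, each using the other as $j$. In both cases (4.3) is at most $K/(nx)$. $\square$

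### S.5. Lower bounds

We use Le Cam's method [Tsybakov (2009), Chapter 2]. Suppose that two mixtures of laws in the model have first factors $C'$ and $C''$, and that the square roots of their densities are within distance one in $L^2$. Then the minimax risk is at least $c\|C'-C''\|_2^2$. Along a family with absolutely continuous root densities and Fisher information at most $\mathcal I$, the distance between parameters $0$ and $\theta$ is at most $\theta\sqrt{\mathcal I}/2$.

Let $\xi$ be Gaussian and put
$$\lambda_{l,i}=i^{-a_l}-(i+1)^{-a_l}\le a_li^{-a_l-1}.$$
Unless stated otherwise, these are the eigenvalues of $C_l$ for $l\ge2$. For $|\theta|\le1/2$, let $C_1(\theta)$ have fixed eigenvectors and the eigenvalues
$$(1+\theta)/4,\qquad(1-\theta)/4,\qquad\lambda_{1,i}/2,\quad i\ge1.$$
All factors satisfy (4.4), and $\|C_1(\theta)-C_1(0)\|_2^2=\theta^2/8$.

The coefficients of $Y_t$ in the product eigenbasis are independent. Only those involving the two distinguished eigenvectors of $C_1$ depend on $\theta$, through a factor $\sqrt{1\pm\theta}$. We call them *active*.

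All errors below are centered Gaussian with $\mathrm E\|\varepsilon_t\|^2\le\delta^2/4$, and the pairs $(Y_t,\varepsilon_t)$ are independent and identically distributed. Then $\mathrm E\exp(\|\varepsilon_t\|^2/\delta^2)\le\sqrt2$, so (A2) holds.

We also need a counting bound. Let $\omega_{\mathbf i}$ be the eigenvalues of a product of some of these factors, and let $a$ be the smallest exponent involved. Then
$$\sum_{\mathbf i}\min(1,\omega_{\mathbf i}/x)\le Kx^{-1/(a+1)},\qquad\sum_{\text{all but the }d\text{ largest}}\omega_{\mathbf i}\le Kd^{-a},\tag{S.8}$$
provided that $a$ is attained only once. Otherwise, the two bounds acquire fixed powers of $\log(e+1/x)$ and $\log(e+d)$.

For the first bound, sum first over the index with exponent $a$, using $\sum_i\min(1,yi^{-a-1})\le Ky^{1/(a+1)}$. The remaining sums converge. In the tied case, use $\min(1,y)\le y^v$ with $v=1/(a+1)+c/\log(e+1/x)$. For the second bound, choose $x$ so that the first bound equals $d$. At most $d$ eigenvalues are then at least $x$, and those below $x$ sum to at most $xd$. In what follows, the power of the logarithm in $\Lambda$ may increase from line to line.

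#### S.5.1. The first two regimes of Theorem 4.2

Let $\omega_{\mathbf i}$ be the eigenvalues of $C_{-1}$, and put
$$M=\sum_{\mathbf i}\min\{1,\omega_{\mathbf i}/(n\delta^2)\}.$$
Let the error *reset* every active coefficient with $\omega_{\mathbf i}<n\delta^2$, meaning that the factor $\sqrt{1\pm\theta}$ is replaced by $1$. Then $\mathrm E\|\varepsilon_t\|^2\le\theta^2n\delta^2M$.

At most $2nM$ observed coefficients still depend on $\theta$, and each has Fisher information at most $2$. We may therefore take $\theta^2=c\min\{1,1/(nM)\}$. Finally, $M\le1/(n\delta^2)$, and (S.8) gives $M\le K\Lambda m^\circ$. These two bounds prove the first two regimes.

#### S.5.2. The third regime of Theorem 4.2

Suppose that $m^*<m^\circ$. The definitions give $(m^*/n)^\beta>nm^*\ge1$, so $m^*>n$. Let
$$d=\lceil K_1\Lambda m^*/n\rceil,\qquad m=4nd,\qquad\kappa=\frac{(m+1)^{-a_2}}{2m},$$
where $K_1$ is a large constant.

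*The second factor.* Give $C_2$ the eigenvalues $\lambda'_i=\lambda_{2,i}/2$, together with $m$ additional eigenvalues equal to $\kappa$. Increase $\lambda'_1$ to make the trace one. Condition (4.4) holds, and
$$\sum_{i>m}\lambda'_i=m\kappa,\qquad\lambda'_i\le a_2\kappa\quad(i>m).\tag{S.9}$$
Choose $J>m$ with $\sum_{i>J}\lambda'_i\le\delta^2/12$. Let $\mathcal V$ be the span of the additional eigenvectors and those with $m<i\le J$. We place a prior on $C_2$ by rotating $\mathcal V$ with a Haar distributed orthogonal matrix.

*The error.* Now let $\omega_{\mathbf i}$ be the eigenvalues of $C_3\otimes\cdots\otimes C_k$, with the single value $1$ if $k=2$. Let $\mathcal S$ index the $d$ largest eigenvalues of $C_{-2}$ at $\theta=0$. The error acts on the coefficients of $Y_t$ as follows.

1. It sets to zero all coefficients with index $i>J$ in direction 2.
2. It sets to zero the coefficients in $\mathcal V$ whose other indices are not in $\mathcal S$.
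3. It resets the remaining active coefficients with $i\le m$ and $\lambda'_i\omega_{\mathbf i}<n\delta^2$, and those in $\mathcal V$ with $\kappa\omega_{\mathbf i}<n\delta^2$.

The first operation contributes at most $\delta^2/12$ to $\mathrm E\|\varepsilon_t\|^2$. By (S.8), the second contributes at most $Km^{-a_2}d^{-\beta}$, times a logarithmic factor in the tied case. Since $(m^*/n)^{a_2+\beta}=n^{-a_2}\delta^{-2}$, our choice of $d$ makes this at most $\delta^2/12$. The third contributes at most $2\theta^2n\delta^2M$, where
$$M=\sum_{\mathbf i}\Bigl[\sum_{i\le m}\min\Bigl(1,\frac{\lambda'_i\omega_{\mathbf i}}{n\delta^2}\Bigr)+m\min\Bigl(1,\frac{\kappa\omega_{\mathbf i}}{n\delta^2}\Bigr)\Bigr].$$
The error is thus allowed if $\theta^2\le1/(24nM)$.

*Reduction to a Gram matrix.* The observed coefficients with $i\le m$ have total Fisher information at most $4nM$. They are independent of the coefficients in $\mathcal V$.

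Arrange the latter as a matrix with $p=nd=m/4$ rows, indexed by time and $\mathcal S$. Under the prior, its law is invariant under right multiplication by orthogonal matrices. Its Gram matrix is therefore sufficient for $\theta$. After a known rescaling of the rows, this Gram matrix is
$$G=D_\theta(W_0+W_1)D_\theta,\qquad W_1=\sum_{m<i\le J}w_iz_iz_i^T,\qquad w_i=\lambda'_i/\kappa .$$
Here $W_0$ is a standard $p\times p$ Wishart matrix with $m$ degrees of freedom. The $z_i$ are standard Gaussian vectors, independent of each other and of $W_0$. The diagonal matrix $D_\theta$ has entry $\sqrt{1\pm\theta}$ in active rows that were not reset, and $1$ elsewhere. There are at most $2nM/m$ rows of the first kind. Hence $\Omega=D_\theta^{-1}\partial_\theta D_\theta$ satisfies
$$\|\Omega\|_2^2\le2nM/m.\tag{S.10}$$

*The information in the Gram matrix.* Revealing $W_1$ can only increase the distance between two hypotheses, and the law of $W_1$ does not depend on $\theta$. Given $W_1$, the density of $G$ is
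$$(\det D_\theta)^{-p-1}f_m(D_\theta^{-1}GD_\theta^{-1}-W_1),$$
where, with $h=m-p\ge6$,
$$f_m(W)\propto(\det W)^{(h-1)/2}e^{-\operatorname{tr}W/2}1_{\{W\succ0\}} .$$
The function $\sqrt{f_m}$ is locally Lipschitz, including at the boundary of its support. The root density is therefore absolutely continuous in $\theta$. Differentiation gives the score
$$\bigl\{\operatorname{tr}(\Omega W_0)-m\operatorname{tr}\Omega\bigr\}-\bigl\{(h-1)\operatorname{tr}(W_0^{-1}N)-\operatorname{tr}N\bigr\},$$
where $N=(\Omega W_1+W_1\Omega)/2$.

The first bracket is centered with variance $2m\|\Omega\|_2^2$. By the first two moments of the inverse Wishart law [von Rosen (1988)], the second is conditionally centered with variance
$$\frac{2(\operatorname{tr}N)^2+2(h-1)\|N\|_2^2}{h(h-3)}\le\frac Km\|N\|_2^2 .$$
By (S.9),
$$\mathrm E\|N\|_2^2\le\mathrm E\|\Omega W_1\|_2^2=\|\Omega\|_2^2\Bigl\{\Bigl(\sum w_i\Bigr)^2+(p+1)\sum w_i^2\Bigr\}\le Km^2\|\Omega\|_2^2 .$$
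Together with (S.10), this bounds the information in $(G,W_1)$ by $KnM$, regardless of $J$.

*Conclusion.* Le Cam's method gives $\mathcal M_1\ge c\min\{1,1/(nM)\}$. If $k=2$, then $M\le2m\le Km^*$. If $k\ge3$, use (S.8) and $\max(\lambda'_i,\kappa)\le Ki^{-a_2-1}$ for $i\le m$ to obtain
$$M\le K\Lambda\sum_{i\le m}\Bigl(\frac{m^\circ}i\Bigr)^{(a_2+1)/(a_3+1)}\le K\Lambda m^*\Bigl(\frac{m^\circ}{m^*}\Bigr)^{(a_2+1)/(a_3+1)} .$$
This completes the proof of Theorem 4.2. $\square$

#### S.5.3. The lower bound in Theorem 4.3

Compare $C_1(\theta)$ with $C_1(-\theta)$, where $\theta>0$. Let $e_+,e_-$ be the two distinguished eigenvectors. For an integer $M\ge0$, let $C^{>M}$ be $C_{-1}$ with its $M$ largest eigenvalues set to zero.

Add independent Gaussian noise with covariance $(\theta/2)\,e_-e_-^*\otimes C^{>M}$ under the first hypothesis, and $(\theta/2)\,e_+e_+^*\otimes C^{>M}$ under the second. This is allowed if $\theta\operatorname{tr}C^{>M}\le\delta^2/2$. The two laws then differ only in the variances of $2nM$ independent coefficients, so their distance is at most $K\theta\sqrt{nM}$.

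Taking $M=0$ and $\theta=\delta^2/2$ gives $\mathcal M_2\ge c\delta^4$. If $n\delta^4<1$, take $M=\lceil(n\delta^4)^{-1/(2a_2+1)}\rceil$. By (S.8), $\theta^2=c/(\Lambda nM)$ is allowed, which gives the remaining term. $\square$

### S.6. Proof of Corollary 5.1

Form the differences $(X_{2iq}-X_{(2i-1)q})/\sqrt2$ and divide them into five groups of size $n'$. The mean cancels in all but at most two differences. At least three groups, which we call clean, are therefore unaffected by $\mu$ and $\Delta$.

The $Y_{iq}^{(q)}$ are independent, and each is independent of all innovations and copies used up to time $(i-1)q$. Their scaled differences satisfy (A1) with the same $A_l$ and $\nu$. By Markov's inequality, all remainders $Y_{iq}-Y_{iq}^{(q)}$ have norm at most $\delta/4$, except with probability $16\delta^2$.

Replace any larger remainder by zero, which changes the risk by $O(\delta^2)$. In a clean group, the total error in each difference is then adapted and has norm at most $\delta/\sqrt2$. Hence (A2) holds, and Theorem 4.1 applies to each clean group.

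Compute the five estimates and select one whose distance to its second nearest neighbor is smallest. Let $e$ be the largest error among three fixed clean groups. The selected estimate has two neighbors within distance $2e$. At least one of these three estimates comes from the fixed clean groups, so the selected estimate has error at most $3e$. Its risk is therefore at most nine times the sum of the three clean risks. $\square$

## References

Aston, J. A. D. and Kirch, C. (2012). Evaluating stationarity via change-point alternatives with applications to fMRI data. *Ann. Appl. Stat.* **6** 1906–1948.

Aston, J. A. D., Pigoli, D. and Tavakoli, S. (2017). Tests for separability in nonparametric covariance operators of random surfaces. *Ann. Statist.* **45** 1431–1461.

Chao, P. and Dobriban, E. (2023). Statistical estimation under distribution shift: Wasserstein perturbations and minimax theory. Preprint.

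Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. *J. Stat. Comput. Simul.* **64** 105–123.

Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Stat.* **3** 922–942.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *Ann. Statist.* **54** 93–119. Preprint arXiv:2110.07583.

He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Hörmann, S. and Kokoszka, P. (2010). Weakly dependent functional data. *Ann. Statist.* **38** 1845–1884.

Jeong, H., Li, X., Plan, Y. and Yılmaz, Ö. (2022). Sub-Gaussian matrices on sets: Optimal tail dependence and applications. *Comm. Pure Appl. Math.* **75** 1713–1754.

Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. In *Proceedings of the 32nd Conference on Learning Theory*.

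Masak, T. and Panaretos, V. M. (2023). Random surface covariance estimation by shifted partial tracing. *J. Amer. Statist. Assoc.* **118** 2562–2574.

McCormack, A. and Hoff, P. (2023). Information geometry and asymptotics for Kronecker covariances. arXiv:2308.02260.

Puchkin, N. and Rakhuba, M. (2024). Dimension-free structured covariance estimation. In *Proceedings of the 37th Conference on Learning Theory*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.* **15** 97–109.
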